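\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\inp}{\stackrel{p}{\rightarrow}}
\newcommand{\ind}{\stackrel{d}{\rightarrow}}
\newcommand{\risk}{\mathcal R}

\title{Efficiency bounds for two-sample instrumental variable estimators with a change point, near-weak identification and stationary errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antoine, Boldea and Zaccaria (2024) use a common first-stage to improve the estimation of a coefficient that changes across two samples. We determine how much further one can go with near-weak instruments and stationary errors, for one endogenous regressor and a known change point. Our bounds concern a Gaussian model with a first-stage of order $1/r_T$, in which the degree of endogeneity follows an arbitrary stationary drift with standard deviation at most $s_T\to0$. We find the exact asymptotic minimax risk over all estimators. If $s_T$ is of larger order than $r_T\log r_T/\sqrt T$, their two-sample GMM estimator is minimax. If it is of smaller order, each coefficient can be estimated as precisely as if there were no change, and the common first-stage has no first-order value. One estimator attains the bound without knowing $s_T$. For general stationary errors, under a central limit condition on the instrument moments, its asymptotic risk never exceeds that of two-sample GMM. With strong instruments, no estimator adapts to the drift in this way.
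\end{abstract}

\section{Introduction}

Structural coefficients in macroeconomics are often found to change over time - Clarida, Gal\'i and Gertler (2000), Hall, Han and Boldea (2012) - and the instruments used to estimate them are often not strong - Kleibergen and Mavroeidis (2009). A change point then divides between two samples information that was scarce to begin with.

Antoine, Boldea and Zaccaria (2024), ABZ henceforth, recover part of this loss. Their \textit{two-sample GMM} (TSGMM) estimator imposes the same first-stage in both samples. It is at least as efficient as the split-sample GMM estimator of Andrews (1993) when the first-stage is of order $1/r_T$ with $r_T=o(\sqrt T)$. Much of the loss remains. Take homoskedastic errors with correlation $-0.5$ and a change after 40\% of the sample, the values in their simulations. Relative to a model with no change, the variance for the first coefficient is multiplied by 2.5 under split-sample GMM, and by 2.125 under TSGMM.

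We ask how far this factor can be reduced \textit{by any estimator}. We consider one endogenous regressor, a known change point, near-weak instruments ($r_T\to\infty$), and stationary instruments and errors. Stationarity strengthens the homogeneity of second moments that ABZ use to rank estimators: the change point is not a special date for the errors. Least squares then carries information about the size of the change, because its bias is the same on average before and after. However, the bias may drift, and a persistent drift can look like a change.

Our first result is \textit{a lower bound with an exact constant}. In a Gaussian model, let the degree of endogeneity follow any stationary process with standard deviation at most $s_T\to0$. We impose no smoothness, mixing or ergodicity on this process. The asymptotic minimax mean squared error for the first coefficient, multiplied by $T/r_T^2$, is
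\begin{equation}\label{eq:intro}
V_0+(1-\lambda)^2\left(\frac1V+\frac1\kappa\right)^{-1},
\qquad
\kappa=\lim_{T\to\infty}\frac{\pi^2\,T s_T^2}{4\,r_T^2\log^2 r_T}.
\end{equation}
Here $\lambda$ is the change fraction, $V_0$ is the variance of full-sample GMM in a model with no change, and $V$ is the TSGMM variance for the size of the change. Thus TSGMM is minimax exactly when $\kappa=\infty$. When $\kappa=0$, the factor 2.125 falls to one. This can happen even if the drift is of larger order than the instrumental variable standard error $r_T/\sqrt T$, and however persistent it is.

Our second result is \textit{an estimator that attains the bound without knowing $s_T$}. It averages before-and-after least-squares contrasts over a wide range of bandwidths, and it learns how much to trust them from placebo dates. For any stationary errors whose instrument moments satisfy a central limit condition, its asymptotic risk is at most that of TSGMM. We also find the sharp threshold in $r_T$ for smooth drifts in the Gaussian model. Finally, we show that \textit{near-weak identification is needed for this adaptation}: with strong instruments, every estimator that is minimax without drift has infinite worst-case asymptotic risk once drifts of larger order than $T^{-1/2}$ are allowed.

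The idea that least squares reveals changes despite endogeneity is due to Perron and Yamamoto (2015), who use it to detect and date them. It is related to the consistency of least squares for interaction terms - Nizalova and Murtazashvili (2016), Bun and Harrison (2019). Without drift, our upper bound is a short step from these papers. Our contribution is the exact bound under drift of arbitrary persistence, and its attainment at no cost relative to TSGMM. Other work extracts information from changes in variances or in the first-stage - Rigobon (2003), Magnusson and Mavroeidis (2014), Antoine and Boldea (2018) - whereas we need neither to change. The recent efficiency results of Kasenally, Guan and Windmeijer (2026) concern the classical two-sample design, where outcome and regressor are observed in different samples.

Combining a robust estimator with a more precise but possibly biased one gives uniform gains when there are several coefficients - Hansen (2017), Cheng, Liao and Shi (2019). With one coefficient it usually raises the worst-case risk - Armstrong, Kline and Sun (2025). Minimax estimation of a jump usually rests on a known smoothness bound - Donoho (1994), Armstrong and Koles\'ar (2018). We avoid both difficulties through stationarity. A window of about $T/r_T^2$ observations is as informative about the change as the instruments are, and the sample contains many such windows on which least squares can be checked.

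We borrow several tools. Recovering a jump from a logarithmically normalized conjugate sum goes back to Luk\'acs (1920), and the constant $\pi$ is that of Hilbert's inequality. Least favorable spectra are standard in robust filtering - Kassam and Poor (1985). Placebo locations are used for testing by Andrews (2003) and Ganong and J\"ager (2018), and estimated precision weights by Graybill and Deal (1959). Our leverage argument is a stationary analogue of one used for exchangeable data by Forster and Warmuth (2002).

Section \ref{sec:frame} presents the framework and Section \ref{sec:lower} the lower bound. Section \ref{sec:est} constructs the estimator. Section \ref{sec:ext} treats smooth drifts and strong instruments, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Framework and examples}\label{sec:frame}

We use the model of ABZ with one endogenous regressor, no exogenous regressors, and $q$ instruments:
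\begin{equation}\label{eq:model}
y_t=X_t\theta_i+u_t,\qquad X_t=Z_t'\frac{\Pi_i}{r_T}+v_t,\qquad t=1,\dots,T.
\end{equation}
Here $i=1$ for $t\le T^0=\lfloor T\lambda\rfloor$ and $i=2$ otherwise, and $\lambda\in(0,1)$ is known. Write $\lambda_1=\lambda$, $\lambda_2=1-\lambda$, and $\sum_i$ for a sum over the dates in sample $i$. Define
\[
m=T/r_T^2,\qquad \bar\theta=\lambda_1\theta_1+\lambda_2\theta_2,\qquad \Delta=\theta_2-\theta_1 .
\]
The sequence $m$ has the order of the concentration parameter. Note that $\theta_1=\bar\theta-\lambda_2\Delta$ and $\theta_2=\bar\theta+\lambda_1\Delta$. Parameters and distributions may depend on $T$.

\begin{ass}\label{a:id} (Near-weak identification)\\
$r_T\to\infty$, $m\to\infty$, and $\Pi_1,\Pi_2\to\Pi\neq0$.
\end{ass}

\begin{ass}\label{a:stat} (Stationarity and regularity of the instrument moments)\\
(i) For each $T$, $(Z_t,u_t,v_t)_{t\in\mathbb Z}$ is strictly stationary.\\
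(ii) $T^{-1}\sum_iZ_tZ_t'\inp\lambda_iQ$. The vectors $\Psi_i=T^{-1/2}\sum_i(Z_t'u_t,Z_t'v_t)'$, $i=1,2$, converge jointly to independent $\mathcal N(0,\lambda_iS)$ vectors. The matrices $Q$ and $S$ are positive definite, and $S$ is consistently estimated.\\
(iii) $\Cov(f(\Psi_1,\Psi_2),W_T)\to0$ whenever $f$ is bounded and continuous and $W_T$ is a uniformly bounded function of the $(Z_t,u_t,v_t)$ in a window of $o(T)$ dates around $T^0$.
\end{ass}

Part (ii) is the limit theory of ABZ under their homogeneity assumption. Part (iii) says that a negligible fraction of the sample does not predict the instrument moments. We make no separate assumption about the persistence of $u_tv_t$.

We consider two cases. In \textit{Case C}, $\Pi_1=\Pi_2$ is known, and the \textit{pilot estimator} $(\tilde\theta_1,\tilde\theta_2)$ is TSGMM. This is efficient GMM based on the moments $Z_tu_t$ and $Z_tv_t$ in each sample, with a single first-stage. In \textit{Case S}, equality is not imposed, and the pilot is split-sample GMM. Let $\tilde\theta=\lambda_1\tilde\theta_1+\lambda_2\tilde\theta_2$ and $\tilde\Delta=\tilde\theta_2-\tilde\theta_1$. Let $S_u$ be the upper-left $q\times q$ block of $S$, and let $S_{u\cdot v}^{-1}$ be the upper-left $q\times q$ block of $S^{-1}$.

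\begin{lemma}\label{l:pilot} (Decomposition of the pilot estimators)\\
Under Assumptions \ref{a:id} and \ref{a:stat}, $\sqrt m(\tilde\theta-\bar\theta,\tilde\Delta-\Delta)$ equals a fixed linear function of $(\Psi_1,\Psi_2)$ plus $o_P(1)$. Its limit is $\mathcal N(0,\mathrm{diag}(V_0,V))$, where
\[
V_0=(\Pi'QS_u^{-1}Q\Pi)^{-1},\qquad
\lambda_1\lambda_2V=\begin{cases}(\Pi'QS_{u\cdot v}^{-1}Q\Pi)^{-1}&\text{in Case C,}\\ V_0&\text{in Case S.}\end{cases}
\]
\end{lemma}

The common first-stage therefore helps only through $\Delta$.\footnote{So with homogeneous second moments the gain over split-sample GMM has rank at most one. For $q\ge2$ this is less than the rank stated in Theorem 2(i) of ABZ. Their weak inequality, and the formulas in their proof of Theorem 2(ii), agree with Lemma \ref{l:pilot}.} All our bounds have the form
\begin{equation}\label{eq:B}
B_i(\kappa)=V_0+(1-\lambda_i)^2\frac{V\kappa}{V+\kappa},\qquad\kappa\in[0,\infty].
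\end{equation}
At one end, $B_i(\infty)=V_0+(1-\lambda_i)^2V$ is the variance of the pilot $\tilde\theta_i$. At the other, $B_i(0)=V_0$ is the variance of efficient full-sample GMM in a model with no change. Every result below covers both cases, with the corresponding $V$, and both $i=1,2$.

Instrumental variable estimators need not have moments, so we use truncated mean squared error. The risk of an estimator $\check\theta$ over a sequence of classes $\mathcal P$ is
\[
\risk_i(\check\theta,\mathcal P)=\lim_{C\to\infty}\limsup_{T\to\infty}\ \sup_{P\in\mathcal P}\E_P\min\{C,\,m(\check\theta_i-\theta_i)^2\}.
\]
For a single sequence of distributions we write $\risk_i(\check\theta)$.

Our lower bounds concern the following \textit{Gaussian model with drifting endogeneity}. Fix $\Pi\ne0$, $\beta$, a positive definite $Q$, and $\Phi_v,\sigma^2>0$. Let $Z_t\sim\mathcal N(0,Q)$, $v_t\sim\mathcal N(0,\Phi_v)$ and $e_t\sim\mathcal N(0,\sigma^2)$ be independent i.i.d.\ sequences, and let
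\begin{equation}\label{eq:drift}
u_t=(\beta_T+\eta_t)v_t+e_t .
\end{equation}
The \textit{drift} $\eta$ is strictly stationary, has mean zero, and is independent of $(Z,v,e)$. It need not be Gaussian. The class $\mathcal P(s)$ contains all such models with $\Var(\eta_t)\le s^2$, with arbitrary $\theta_1,\theta_2$, and with $\Pi_1,\Pi_2,\beta_T$ within $m^{-1/4}$ of $\Pi,\Pi,\beta$. In Case C we also require $\Pi_1=\Pi_2$. With $A=\Pi'Q\Pi$ and $\Phi_u=\sigma^2+\beta^2\Phi_v$, the constants in \eqref{eq:B} are
\begin{equation}\label{eq:VG}
V_0=\frac{\Phi_u}{A},\qquad V=\frac{\sigma^2}{\lambda_1\lambda_2A}\ \text{ in Case C},\qquad V=\frac{\Phi_u}{\lambda_1\lambda_2A}\ \text{ in Case S}.
\end{equation}

Three examples show what the drift can represent.

\textbf{Constant endogeneity.} With $s=0$, the errors are i.i.d.\ bivariate normal, as in the homoskedastic simulations of ABZ.

\textbf{Recurrent regimes and long swings.} The mix of shocks that moves the regressor may vary over time. Then $\eta$ may be a Markov-switching process, a long-memory process, or a cycle longer than the sample.

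\textbf{A fixed path with unrelated timing.} Take any finite path with mean zero and mean square at most $s^2$, with any number of jumps. Repeat it periodically and give it a uniformly random phase. The result is an admissible drift.

Stationarity does exclude a jump in $\beta_T+\eta_t$ caused by the same event as the change in $\theta$. When that is a concern, our guarantees do not apply.

\section{A lower bound for all estimators}\label{sec:lower}

\begin{theo}\label{t:lower} (Lower bound)\\
Let $r_T\to\infty$, $m\to\infty$ and $s_T\to0$, and suppose that
\begin{equation}\label{eq:kappa}
\frac{\pi^2\,m\,s_T^2}{4\log^2r_T}\to\kappa\in[0,\infty].
\end{equation}
Then $\risk_i(\check\theta,\mathcal P(s_T))\ge B_i(\kappa)$ for every estimator $\check\theta$.
\end{theo}

The bound holds a fortiori if the change point is unknown. The least favorable drift is Gaussian. Its spectral density is roughly proportional to $1/\omega$ for frequencies $\omega$ between $1/T$ and $1/m$.

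The logarithm has a simple explanation. A before-and-after least-squares contrast can use any bandwidth between $m$ and $T$. On a logarithmic scale, this range has length $L=\log(T/m)=2\log r_T$. To spoil all these contrasts, the drift must spread its variance over the range, which leaves about $s_T^2/L$ for each scale. Averaging over scales divides the variance by $L$ once more.

\section{An estimator that attains the bound}\label{sec:est}

\subsection{Least-squares contrasts}

Fix an integer $n\ge q+3$. Block $j$ consists of the dates $T^0+(j-1)n+1,\dots,T^0+jn$, so the change falls between blocks $0$ and $1$. Let $b_j$ be the coefficient on $X_t$ in the least-squares regression of $y_t$ on $(X_t,Z_t)$ within block $j$. Stack the block's observations, and let $M$ be the residual projection for its instruments. Then
\begin{equation}\label{eq:block}
b_j=\theta_i+\varepsilon_j,\qquad \varepsilon_j=\frac{v'Mu}{v'Mv}.
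\end{equation}
We assume throughout that $v'Mv>0$ almost surely, as holds in the Gaussian model. The sequence $\varepsilon_j$ is stationary and does not involve $\Pi_1$ or $\Pi_2$.

For a sequence $x=(x_j)$ and integers $1\le g_0\le g_1$, define
\[
C_g(x)=\frac1g\sum_{j=1}^g(x_j-x_{1-j}),\qquad
H(x)=\frac1L\sum_{g=g_0}^{g_1}\frac{C_g(x)}{g},\qquad L=\sum_{g=g_0}^{g_1}\frac1g .
\]
By \eqref{eq:block}, $C_g(b)=\Delta+C_g(\varepsilon)$ and $H(b)=\Delta+H(\varepsilon)$.

\begin{lemma}\label{l:hilbert} (Averaging over bandwidths)\\
For every stationary sequence $x$ with finite variance, $\E H(x)^2\le\pi^2\Var(x_1)/L^2$.
\end{lemma}

For example, take $g_0=1$ and $g_1$ proportional to $T$. If $\Var(\varepsilon_1)$ is bounded, then $H(b)$ estimates $\Delta$ with root mean squared error $O(1/\log T)$ under stationarity alone, even when the instruments are irrelevant.

\subsection{Weights from placebo dates}

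Let $\bar r_T$ be any deterministic sequence of the same order as $r_T$,\footnote{The order can be estimated. Let $\hat r^{-2}$ be the mean square of the full-sample first-stage fitted values, so that $\hat r/r_T\inp A^{-1/2}$ with $A=\Pi'Q\Pi$. Let $U$ be an independent uniform variable on $[0,1]$. Then $\exp\lfloor U+\log\hat r\rfloor$ equals $\exp\lfloor U+\log(A^{-1/2}r_T)\rfloor$ with probability tending to one, and the latter is an admissible $\bar r_T$ given $U$.} and set
\[
N=\lceil\log^2\bar r_T\rceil,\qquad g_0=\lceil T/\bar r_T^2\rceil,\qquad g_1=\lfloor T/N^2\rfloor .
\]
Under Assumption \ref{a:id}, $g_0$ has the order of $m$, $g_1/g_0\to\infty$, and $L=(2+o(1))\log r_T$.

Let the vector $c_0$ collect $H(b)$ and all the $C_g(b)$ with $g=2^lg_0\le g_1$, $l=0,1,\dots$. Its dimension is $d=O(\log r_T)=o(N)$. For $0<|k|<N$, compute $c_k$ in the same way from the shifted sequence $(b_{j+2g_1k})_j$. These are placebo contrasts, since their windows do not contain the change. Together the $c_k$ use $O(T/N)=o(T)$ observations, so they are defined for all large $T$.

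Let $\iota$ be a vector of ones. Put $x_0=c_0-\tilde\Delta\iota$, and $x_k=c_k$ for $k\neq0$. Let $\tilde V$ be the usual GMM variance estimate for $\tilde\Delta$, so that $m\tilde V\inp V$. A \textit{run} is a set of $N$ consecutive integers. For each of the $N$ runs $R$ that contain $0$, let
\[
\hat K_R=\min_{a'\iota=1}\frac1N\sum_{k\in R}(a'x_k)^2,\qquad \hat w_R=\frac{\tilde V}{\tilde V+\hat K_R},
\]
and let $\hat a_R$ be a minimizer. Writing $\avg$ for the average over these runs, our estimator is
\begin{equation}\label{eq:est}
\hat\Delta=\tilde\Delta+\avg\big(\hat w_R\,\hat a_R'x_0\big),\qquad
\hat\theta_1=\tilde\theta-\lambda_2\hat\Delta,\qquad
\hat\theta_2=\tilde\theta+\lambda_1\hat\Delta .
\end{equation}
Each run selects the combination of contrasts that performs best within it, and weights that combination against the pilot. Averaging over runs makes the change point a typical member of its run. This is why no mixing condition on $\varepsilon_j$ is needed.

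\begin{theo}\label{t:oracle} (Comparison with the pilot for stationary errors)\\
Let Assumptions \ref{a:id} and \ref{a:stat} hold. Put $\kappa_T=m\inf_{a'\iota=1}\E(a'c_0-\Delta)^2$ and $\bar\kappa=\limsup\kappa_T\in[0,\infty]$.\\
(i) $\risk_i(\hat\theta)\le B_i(\bar\kappa)\le B_i(\infty)$. If $\bar\kappa=0$, then $\sqrt m(\hat\theta_i-\theta_i)\ind\mathcal N(0,V_0)$.\\
(ii) $\bar\kappa=0$ if, for some constant $C$, either\\
\hspace*{1em}(a) $\Var(\varepsilon_1+\dots+\varepsilon_g)\le Cg$ for all $g$ and $T$; or\\
\hspace*{1em}(b) $\Var(\varepsilon_1)\le C$ for all $T$, and $m=o(\log^2T)$.
\end{theo}

In Case C, part (i) says that $\hat\theta$ is asymptotically never worse than TSGMM, and is strictly better when $\bar\kappa<\infty$. The errors may be non-Gaussian, conditionally heteroskedastic and autocorrelated. By part (ii), the change costs nothing to first order if the least-squares errors have short memory. At the weakest end of the near-weak range, it costs nothing whatever their memory.

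\begin{theo}\label{t:minimax} (Exact minimax risk)\\
Under the conditions of Theorem \ref{t:lower},
\[
\inf_{\check\theta}\risk_i(\check\theta,\mathcal P(s_T))=\risk_i(\hat\theta,\mathcal P(s_T))=B_i(\kappa).
\]
\end{theo}

The estimator does not use $s_T$, so it is minimax for all these classes at once. Comparing Cases C and S gives the exact value of knowing that the first-stage is common. When $\kappa=\infty$, this value is the gain found by ABZ, and no estimator can add to it. When $\kappa=0$, it is zero.

\section{Smooth drifts and strong instruments}\label{sec:ext}

A drift much larger than the threshold in \eqref{eq:kappa} is harmless if it is slow enough. For $\gamma\in(0,1]$, let $\mathcal H(\gamma)$ consist of the models in $\mathcal P((\log T)^{-1/2})$ that satisfy
\[
\E(\eta_t-\eta_0)^2\le(|t|/T)^{2\gamma}\quad\text{for all }t .
\]

\begin{theo}\label{t:smooth} (Threshold for smooth drifts)\\
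Let $r_T\to\infty$ and $m\to\infty$. Then
\[
\inf_{\check\theta}\risk_i(\check\theta,\mathcal H(\gamma))=\risk_i(\hat\theta,\mathcal H(\gamma))=
\begin{cases}
B_i(\infty)&\text{if } r_T/T^{1/(2+4\gamma)}\to0,\\
V_0&\text{if } r_T/T^{1/(2+4\gamma)}\to\infty .
\end{cases}
\]
\end{theo}

The threshold is $T^{1/6}$ for Lipschitz drifts and $T^{1/4}$ for diffusion-like drifts. In Case C, TSGMM is minimax when the instruments are stronger than the threshold. When they are weaker, $\hat\theta$ removes the whole cost of the change.

Our last result shows that $r_T\to\infty$ cannot be dropped. We keep the definitions \eqref{eq:B} and \eqref{eq:VG}, now with $m=T$.

\begin{theo}\label{t:strong} (No adaptation with strong instruments)\\
Let $r_T=1$ and $\kappa_0=\sigma^2/(\lambda_1\lambda_2\Phi_v)$.\\
(i) $\inf_{\check\theta}\risk_i(\check\theta,\mathcal P(0))=B_i(\kappa_0)$.\\
(ii) If $\check\theta$ attains this value, then $\risk_i(\check\theta,\mathcal P(s_T))=\infty$ whenever $\sqrt T s_T\to\infty$.
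\end{theo}

With strong instruments, efficiency requires a least-squares contrast over the entire sample, which leaves no placebo windows.

\section{Conclusion}\label{sec:conc}

For one endogenous regressor and a known change point, we found the exact minimax risk in a Gaussian model with near-weak instruments and a vanishing stationary drift in the endogeneity. As the size of the drift falls through $r_T\log r_T/\sqrt T$, the risk falls from the variance of TSGMM to that of full-sample GMM with no change. A single estimator attains the whole curve, and under Assumptions \ref{a:id} and \ref{a:stat} it is asymptotically never worse than TSGMM.

The results are first-order, and some remainders vanish only logarithmically. The tuning in Section \ref{sec:est} was chosen to attain the bound, and we make no claim about its performance in samples of macroeconomic size. Finite-sample tuning, estimated change points and several endogenous regressors are left open.

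\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. \textit{Econometrica} 61, 821--856.

Andrews, D. W. K. (2003). End-of-sample instability tests. \textit{Econometrica} 71, 1661--1694.

Antoine, B. and O. Boldea (2018). Efficient estimation with time-varying information and the New Keynesian Phillips curve. \textit{Journal of Econometrics} 204, 268--300.

Antoine, B., O. Boldea and N. Zaccaria (2024). Efficient two-sample instrumental variable estimators with change points and near-weak identification. arXiv:2406.17056.

Armstrong, T. B., P. Kline and L. Sun (2025). Adapting to misspecification. \textit{Econometrica} 93.

Armstrong, T. B. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \textit{Econometrica} 86, 655--683.

Bun, M. J. G. and T. D. Harrison (2019). OLS and IV estimation of regression models including endogenous interaction terms. \textit{Econometric Reviews} 38, 814--827.

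Cheng, X., Z. Liao and R. Shi (2019). On uniform asymptotic risk of averaging GMM estimators. \textit{Quantitative Economics} 10, 931--979.

Clarida, R., J. Gal\'i and M. Gertler (2000). Monetary policy rules and macroeconomic stability: evidence and some theory. \textit{Quarterly Journal of Economics} 115, 147--180.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \textit{Annals of Statistics} 22, 238--270.

Forster, J. and M. K. Warmuth (2002). Relative expected instantaneous loss bounds. \textit{Journal of Computer and System Sciences} 64, 76--102.

Ganong, P. and S. J\"ager (2018). A permutation test for the regression kink design. \textit{Journal of the American Statistical Association} 113, 494--504.

Graybill, F. A. and R. B. Deal (1959). Combining unbiased estimators. \textit{Biometrics} 15, 543--550.

H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \textit{Proceedings of the Sixth Berkeley Symposium} 1, 175--194.

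Hall, A. R., S. Han and O. Boldea (2012). Inference regarding multiple structural changes in linear models with endogenous regressors. \textit{Journal of Econometrics} 170, 281--302.

Hansen, B. E. (2017). Stein-like 2SLS estimator. \textit{Econometric Reviews} 36, 840--852.

Kasenally, F., R. Guan and F. Windmeijer (2026). Two-sample IV: efficient estimation, overidentification testing, weak-instrument tests and inference. arXiv:2606.20240.

Kassam, S. A. and H. V. Poor (1985). Robust techniques for signal processing: a survey. \textit{Proceedings of the IEEE} 73, 433--481.

Kleibergen, F. and S. Mavroeidis (2009). Weak instrument robust tests in GMM and the New Keynesian Phillips curve. \textit{Journal of Business and Economic Statistics} 27, 293--311.

Luk\'acs, F. (1920). \"Uber die Bestimmung des Sprunges einer Funktion aus ihrer Fourierreihe. \textit{Journal f\"ur die reine und angewandte Mathematik} 150, 107--112.

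Magnusson, L. M. and S. Mavroeidis (2014). Identification using stability restrictions. \textit{Econometrica} 82, 1799--1851.

Nizalova, O. Y. and I. Murtazashvili (2016). Exogenous treatment and endogenous factors: vanishing of omitted variable bias on the interaction term. \textit{Journal of Econometric Methods} 5, 71--77.

Perron, P. and Y. Yamamoto (2015). Using OLS to estimate and test for structural changes in models with endogenous regressors. \textit{Journal of Applied Econometrics} 30, 119--144.

Rigobon, R. (2003). Identification through heteroskedasticity. \textit{Review of Economics and Statistics} 85, 777--792.

van der Vaart, A. W. and J. A. Wellner (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\par}

\appendix
\section{Proof of theoretical results}

\noindent\textbf{$\bullet$ Proof of Lemma \ref{l:pilot}:}

Consider Case C. Write candidate coefficients as $\theta_i+h_i/\sqrt m$, and the candidate first-stage as $\Pi_1/r_T+p/\sqrt T$. Since $r_TT^{-1}\sum_iZ_tv_t=O_P(m^{-1/2})$, we have $r_TT^{-1}\sum_iZ_tX_t\inp\lambda_iQ\Pi$. Let $\|x\|_S^2=x'S^{-1}x$, $\bar h=\lambda_1h_1+\lambda_2h_2$ and $\delta=h_2-h_1$. The scaled TSGMM criterion is quadratic in $(h_1,h_2,p)$, and its coefficients differ by $o_P(1)$ from those of
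\begin{align*}
\sum_{i=1}^2\lambda_i\left\|\frac{\Psi_i}{\lambda_i}-\binom{Q\Pi h_i}{Qp}\right\|_S^2
={}&\left\|\Psi_1+\Psi_2-\binom{Q\Pi\bar h}{Qp}\right\|_S^2\\
&+\lambda_1\lambda_2\left\|\frac{\Psi_2}{\lambda_2}-\frac{\Psi_1}{\lambda_1}-\binom{Q\Pi\delta}{0}\right\|_S^2 .
\end{align*}
The two random vectors on the right are asymptotically independent, with variances $S$ and $S/(\lambda_1\lambda_2)$. Minimizing over $p$ deletes the lower block of the first term and replaces $S$ by $S_u$. The minimizers in $\bar h$ and $\delta$ are then generalized least-squares estimators with the stated variances. In Case S, delete the lower blocks throughout and replace $S$ by $S_u$. $\blacksquare$

\bigskip\noindent\textbf{$\bullet$ Proof of Theorem \ref{t:lower}:}

We first construct an approximate step. Fix a smooth probability density $\varphi$ supported in $[1,2]$, and put
\[
\psi(x)=\tfrac12\sign(x)\int_{|x|}^\infty\varphi(y)\,dy,\qquad G(\omega)=1-\int\cos(\omega y)\varphi(y)\,dy .
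\]
Then $\psi(x)=\frac12\sign(x)$ for $|x|\le1$, and $\psi(x)=0$ for $|x|\ge2$. Also $0\le G(\omega)\le2\omega^2$ and $|G(\omega)-1|\le C(1+\omega)^{-3}$ for $\omega>0$. For $y>0$ and $|x|\ne y$, Dirichlet's integral gives
\[
\frac1\pi\int_0^\infty(1-\cos\omega y)\frac{\sin\omega x}{\omega}\,d\omega=\tfrac12\sign(x)\mathbf 1\{|x|<y\}.
\]
The partial integrals are uniformly bounded, so we may average over $y$. This yields $\psi(x)=\pi^{-1}\int_0^\infty G(\omega)\sin(\omega x)\,d\omega/\omega$.

For $0<\ell\le T$, let $t'=t-T^0-\frac12$ and $F(\omega)=G(\omega T)-G(\omega\ell)$. For $1\le t\le T$, define
\begin{equation}\label{eq:chi}
\chi_t=\tfrac12\sign(t')-\psi(t'/\ell)=\frac1\pi\int_0^\infty F(\omega)\frac{\sin\omega t'}{\omega}\,d\omega .
\end{equation}
The second equality holds because $\frac12\sign(t')=\psi(t'/T)$. The function $G(\omega)-\mathbf 1\{\omega>1\}$ is integrable with respect to $d\omega/\omega$. Hence, uniformly in $\ell$ and $T$,
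\begin{equation}\label{eq:F}
\Lambda:=\int_0^\infty|F(\omega)|\frac{d\omega}{\omega}=\log\frac T\ell+O(1),\qquad
|F(\omega)|\le C\min\{(\omega T)^2,(1+\omega\ell)^{-3}\}.
\end{equation}

\begin{lemma}\label{l:lan}
Let $m\to\infty$ and $\ell=o(m)$ with $0<\ell\le T$. Let $f=f_T\ge0$ satisfy
\[
\int_0^\infty f(\omega)\,d\omega\to0,\qquad
J_T:=\frac1{\pi^2m}\int_0^\infty\frac{F(\omega)^2}{\omega^2f(\omega)}\,d\omega\to J<\infty,
\]
where $0/0=0$. Let $\eta$ be the centered Gaussian drift with $\Cov(\eta_t,\eta_0)=\int_0^\infty\cos(\omega t)f(\omega)\,d\omega$. Over the models \eqref{eq:drift} with this drift, every estimator has risk at least $B_i(1/J)$. Over the models with $\eta=0$, every estimator has risk at least $V_0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:lan}:}

Let $\Sigma$ be the variance matrix of $(\eta_1,\dots,\eta_T)$. For $a\in\mathbb R^T$,
\[
a'\Sigma a\ge\int_0^\infty\Big(\sum_ta_t\sin\omega t'\Big)^2f(\omega)\,d\omega .
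\]
By \eqref{eq:chi} and the Cauchy--Schwarz inequality, $(a'\chi)^2\le mJ_T\,a'\Sigma a$. So $\chi$ lies in the range of $\Sigma$, and $\chi'\Sigma^+\chi\le mJ_T$, where $\Sigma^+$ is the pseudo-inverse. Pass to a subsequence along which $\chi'\Sigma^+\chi/m\to J'\le J$.

\textbf{Step 1. A submodel.} Fix numbers $\theta_i^0,h_i,p_i$, with $p_1=p_2$ in Case C. Put $\delta=h_2-h_1$, $\bar h=\lambda_1h_1+\lambda_2h_2$ and $h_*=(h_1+h_2)/2$. For $\tau\in\mathbb R$, let $P_\tau$ have parameters
\[
\theta_i=\theta_i^0+\frac{\tau h_i}{\sqrt m},\qquad
\Pi_i=\Pi\Big(1+\frac{\tau p_i}{\sqrt m}\Big),\qquad
\beta_T=\beta-\frac{\tau h_*}{\sqrt m}.
\]
For each $\tau$, these are admissible when $T$ is large. We also reveal the vector $\eta^*=\eta+\tau\delta\chi/\sqrt m$ to the estimator, which can only lower the minimax risk.

\textbf{Step 2. The likelihood.} Write $z_t=Z_t'\Pi$ and $v_t^0=X_t-z_t/r_T$, and recall that $r_T\sqrt m=\sqrt T$. Under $P_\tau$, the law of $Z$ does not depend on $\tau$, and $\eta^*\sim\mathcal N(\tau\delta\chi/\sqrt m,\Sigma)$. Given $(Z,\eta^*)$, the $v_t^0$ are independent $\mathcal N(\tau p_iz_t/\sqrt T,\Phi_v)$. Given $(Z,\eta^*,X)$, the $y_t$ are independent normal with variance $\sigma^2$ and mean
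\[
\Big(\theta_i^0+\frac{\tau h_i}{\sqrt m}\Big)X_t+\Big(\beta+\eta_t^*-\frac{\tau(h_*+\delta\chi_t)}{\sqrt m}\Big)\Big(v_t^0-\frac{\tau p_iz_t}{\sqrt T}\Big).
\]
Subtracting its value at $\tau=0$ leaves
\begin{equation}\label{eq:shift}
\frac{\tau(h_i-\beta p_i)z_t}{\sqrt T}
+\frac{\tau(h_i-h_*-\delta\chi_t)v_t^0}{\sqrt m}
-\frac{\tau p_iz_t}{\sqrt T}\Big(\eta_t^*-\frac{\tau(h_*+\delta\chi_t)}{\sqrt m}\Big).
\end{equation}
Now $h_i-h_*=\frac\delta2\sign(t')$, so $h_i-h_*-\delta\chi_t=\delta\psi(t'/\ell)$. Under $P_0$, the expected sum of squares over $t$ of the second term in \eqref{eq:shift} is therefore $O((\ell+1)/m)$. That of the third term is $O(\int f+1/m)$. Both tend to zero, so these two terms contribute $o_P(1)$ to the Gaussian log-likelihood ratio. Hence, under $P_0$,
\[
\log\frac{dP_\tau}{dP_0}=\tau D_T-\frac{\tau^2}{2}I+o_P(1),
\]
where
\begin{align*}
D_T&=\frac1{\sqrt T}\sum_{t=1}^Tz_t\Big\{\frac{p_iv_t}{\Phi_v}+\frac{(h_i-\beta p_i)e_t}{\sigma^2}\Big\}+\frac{\delta\chi'\Sigma^+\eta}{\sqrt m}\ \ind\ \mathcal N(0,I),\\
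I&=A\sum_{i=1}^2\lambda_i\Big\{\frac{p_i^2}{\Phi_v}+\frac{(h_i-\beta p_i)^2}{\sigma^2}\Big\}+\delta^2J' .
\end{align*}

\textbf{Step 3. The least favorable direction.} We use two identities:
\[
\min_p\Big\{\frac{p^2}{\Phi_v}+\frac{(h-\beta p)^2}{\sigma^2}\Big\}=\frac{h^2}{\Phi_u},\qquad
\sum_{i=1}^2\lambda_i(h_i-x)^2=(\bar h-x)^2+\lambda_1\lambda_2\delta^2 .
\]
Minimize $I$ over $p_1=p_2$ in Case C, or over $(p_1,p_2)$ in Case S. By \eqref{eq:VG}, the result in both cases is
\[
I=\bar h^2/V_0+\delta^2(1/V+J').
\]

We now apply the local asymptotic minimax theorem - H\'ajek (1972), van der Vaart and Wellner (1996, Theorem 3.11.5). Under the expansion in Step 2 with $I>0$, it states that every estimator satisfies
\[
\sup_{\mathcal T\text{ finite}}\liminf_{T\to\infty}\max_{\tau\in\mathcal T}\E_\tau\min\{C,m(\check\theta_i-\theta_i)^2\}\ge\E\min\{C,\mathcal N(0,h_i^2/I)^2\}.
\]
Letting $C\to\infty$, the risk is at least $h_i^2/I$. Since $h_1=\bar h-\lambda_2\delta$ and $h_2=\bar h+\lambda_1\delta$, the maximum of this ratio over $(\bar h,\delta)$ is
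\[
V_0+\frac{(1-\lambda_i)^2}{1/V+J'}\ge B_i(1/J).
\]
If $\eta=0$, take $\delta=0$ in the same argument, which gives $V_0$. $\square$

\medskip
We return to the theorem. If $\kappa=0$, use $\eta=0$. Otherwise take
\[
\ell=\frac m{\log r_T},\qquad f(\omega)=\frac{s_T^2|F(\omega)|}{\Lambda\,\omega}.
\]
The drift has variance $s_T^2$, so these models belong to $\mathcal P(s_T)$. By \eqref{eq:F}, $\Lambda=(2+o(1))\log r_T$. Hence $J_T=\Lambda^2/(\pi^2ms_T^2)\to1/\kappa$, and Lemma \ref{l:lan} gives the result. $\blacksquare$

\bigskip\noindent\textbf{$\bullet$ Proof of Lemma \ref{l:hilbert}:}

The contrasts vanish on constants, so $H(x)$ has mean zero. With $\mathrm i^2=-1$, the transfer function of $C_g$ at $\omega\in(0,\pi]$ is
\[
\frac1g\sum_{j=1}^g\big(e^{\mathrm i\omega j}-e^{\mathrm i\omega(1-j)}\big)=\mathrm i\,e^{\mathrm i\omega/2}\,\frac{1-\cos g\omega}{g\sin(\omega/2)} .
\]
The modulus of the transfer function of $LH$ is therefore at most
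\[
\frac1{\sin(\omega/2)}\sum_{g=1}^\infty\frac{1-\cos g\omega}{g^2}
=\frac{\pi\omega/2-\omega^2/4}{\sin(\omega/2)}\le\pi .
\]
The last step uses $\sin y\ge y-y^3/6\ge y-y^2/\pi$ on $[0,\pi/2]$. The modulus is even in $\omega$ and vanishes at zero. Integrating its square against the spectral measure of $x$, whose mass is $\Var(x_1)$, proves the lemma. $\blacksquare$

\bigskip\noindent\textbf{$\bullet$ Proof of Theorem \ref{t:oracle}:}

\textit{Part (i).} Put $\bar\zeta=\sqrt m(\tilde\theta-\bar\theta)$ and $\zeta=\sqrt m(\tilde\Delta-\Delta)$. For $k\in\mathbb Z$, let $\xi_k$ be $\sqrt m$ times the vector of contrasts computed from $(\varepsilon_{j+2g_1k})_j$. The sequence $\xi_k$ is strictly stationary. By \eqref{eq:block},
\begin{equation}\label{eq:x}
\sqrt m\,x_k=\xi_k-\zeta\iota\mathbf 1\{k=0\},\qquad |k|<N .
\end{equation}

\textbf{Step 1. An infeasible version.} For any run $R$, the vectors $(a'\xi_k)_{k\in R}$ with $a'\iota=1$ form an affine subspace of $\mathbb R^N$ of dimension less than $d$. Let $\rho^R$ be its point of least norm, and let $P^R$ be the orthogonal projection on its direction space. Put
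\[
\kappa_R=\|\rho^R\|^2/N,\qquad w_R=V/(V+\kappa_R).
\]

Suppose that $\phi(k,R)\ge0$ depends only on the ordered list $(\xi_l)_{l\in R}$ and on the position of $k$ in $R$. As $R$ ranges over the runs containing $0$, the index $0$ takes each position once. So stationarity gives, for any fixed run $R_0$,
\begin{equation}\label{eq:transport}
\E\,\avg\phi(0,R)=\E\,\frac1N\sum_{k\in R_0}\phi(k,R_0).
\end{equation}
Taking $\phi(k,R)=P^R_{kk}$ yields
\begin{equation}\label{eq:lev}
\E\,\avg P^R_{00}\le d/N\to0 .
\end{equation}
Taking $\phi(k,R)=V(1-w_R)^2+(w_R\rho_k^R)^2$ yields
\begin{equation}\label{eq:oracle}
\E\,\avg\{V(1-w_R)^2+(w_R\rho^R_0)^2\}=\E\frac{V\kappa_{R_0}}{V+\kappa_{R_0}}\le\frac{V\kappa_T}{V+\kappa_T}\le V .
\end{equation}
For the first inequality, note that $\kappa_{R_0}\le N^{-1}\sum_{k\in R_0}(a'\xi_k)^2$ for each fixed $a$ with $a'\iota=1$. Hence $\E\kappa_{R_0}\le\kappa_T$, and Jensen's inequality applies to the increasing concave function $x\mapsto Vx/(V+x)$.

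\textbf{Step 2. The feasible estimator.} Let $\mathbf e_0$ be the unit vector for the index $0\in R$. By \eqref{eq:x}, replacing $\xi_k$ by $\sqrt m\,x_k$ translates the affine subspace by $-\zeta\mathbf e_0$. Its point of least norm becomes $\rho^R-\zeta(\mathbf e_0-P^R\mathbf e_0)$. Therefore
\[
\sqrt m\,\hat a_R'x_0=\rho^R_0-\zeta(1-P^R_{00}),\qquad
\big|(m\hat K_R)^{1/2}-\kappa_R^{1/2}\big|\le|\zeta|/\sqrt N .
\]
The vectors $((m\tilde V)^{1/2},(m\hat K_R)^{1/2})$ and $(V^{1/2},\kappa_R^{1/2})$ thus differ by $o_P(1)$ uniformly in $R$. The second has norm at least $V^{1/2}$, so the ratio of their norms tends to one uniformly. It follows that $\max_R|\hat w_R/w_R-1|=o_P(1)$.

By \eqref{eq:oracle}, $\avg(w_R|\rho_0^R|)=O_P(1)$. Together with \eqref{eq:lev}, this gives
\[
\sqrt m(\hat\Delta-\Delta)=\alpha_T\zeta+\mu_T+o_P(1),\qquad
\alpha_T=\avg(1-w_R),\quad\mu_T=\avg(w_R\rho_0^R).
\]
Convexity and \eqref{eq:oracle} give $\E(V\alpha_T^2+\mu_T^2)\le V\kappa_T/(V+\kappa_T)$.

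\textbf{Step 3. The limit.} The pair $(\alpha_T,\mu_T)$ is tight, and it depends only on a window of $o(T)$ dates around $T^0$. Every subsequence has a further one along which $(\bar\zeta,\zeta,\alpha_T,\mu_T)$ converges in distribution, say to $(\bar\zeta_\infty,\zeta_\infty,\alpha,\mu)$. By Lemma \ref{l:pilot} and Assumption \ref{a:stat}(iii), $(\bar\zeta_\infty,\zeta_\infty)$ is $\mathcal N(0,\mathrm{diag}(V_0,V))$ and independent of $(\alpha,\mu)$. Along this subsequence,
\[
\sqrt m(\hat\theta_i-\theta_i)\ind\bar\zeta_\infty+(-1)^i(1-\lambda_i)(\alpha\zeta_\infty+\mu).
\]
The limit has second moment $V_0+(1-\lambda_i)^2\E(V\alpha^2+\mu^2)$, which is at most $B_i(\bar\kappa)$ by Fatou's lemma. The truncated loss is bounded and continuous, so $\risk_i(\hat\theta)\le B_i(\bar\kappa)$. If $\bar\kappa=0$, then $\alpha=\mu=0$.

\textit{Part (ii).} Under (a), $\E C_g(\varepsilon)^2\le4C/g$. Take $g=2^lg_0$ with $l$ fixed. Since $m/g_0$ is bounded, $\bar\kappa=O(2^{-l})$ for every $l$. Under (b), $L=(1+o(1))\log T$, and Lemma \ref{l:hilbert} gives $\kappa_T\le\pi^2Cm/L^2\to0$. $\blacksquare$

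\bigskip\noindent\textbf{$\bullet$ Proof of Theorem \ref{t:minimax}:}

Take any sequence of models from $\mathcal P(s_T)$. By Theorems \ref{t:lower} and \ref{t:oracle}, it suffices to show that Assumption \ref{a:stat} holds and that $\bar\kappa\le\kappa$.

Assumption \ref{a:stat}(i) is immediate. Since $\E(\eta_tv_t)^2\le s_T^2\Phi_v\to0$,
\[
T^{-1}{\textstyle\sum_i}(u_t,v_t)'(u_t,v_t)\inp\lambda_i\Phi,\qquad
\Phi=\begin{pmatrix}\Phi_u&\beta\Phi_v\\ \beta\Phi_v&\Phi_v\end{pmatrix}.
\]
The contribution to $\Psi_i$ of a window of $o(T)$ dates has mean zero and variance $o(1)$. Condition on all the errors and on the instruments inside the window. The remaining parts of $\Psi_1$ and $\Psi_2$ are then independent centered normal vectors, whose variances converge in probability to $\lambda_i\Phi\otimes Q$. This gives the convergence in (ii) and also (iii), with $S=\Phi\otimes Q$. The sample moments of $Z_t$ and of the split-sample 2SLS and first-stage residuals estimate $Q$ and $\Phi$ consistently. Lemma \ref{l:pilot} then reduces to \eqref{eq:VG}.

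Within block $j$, put $k_t=(Mv)_tv_t/(v'Mv)$. These weights sum to one, and
\[
\varepsilon_j=\beta_T+\sum_tk_t\eta_t+\frac{v'Me}{v'Mv}.
\]
We have $\sum_t|k_t|\le\|v\|/\|Mv\|$. Since $n-q\ge3$,
\[
\E\frac{\|v\|^2}{\|Mv\|^2}=1+\frac q{n-q-2},\qquad
\E\Big(\frac{v'Me}{v'Mv}\Big)^2=\frac{\sigma^2}{\Phi_v(n-q-2)} .
\]
The $k_t$ are exchangeable and independent of $\eta$, so $\E(k_t\mid\eta)=1/n$. Let $\bar\eta_j$ be the mean of $\eta_t$ over block $j$. Then
\begin{equation}\label{eq:dec}
\varepsilon_j=\beta_T+\bar\eta_j+\nu_j,
\end{equation}
where, given $\eta$, the $\nu_j$ are independent with mean zero. The bounds above give $\E\nu_j^2\le C$ uniformly. So $\nu$ is uncorrelated with $\bar\eta$, and $\E C_g(\nu)^2\le2C/g$. By Minkowski's inequality,
\[
m\,\E H(\nu)^2\le\frac m{L^2}\Big(\sum_{g\ge g_0}\frac{\sqrt{2C}}{g^{3/2}}\Big)^2=O\Big(\frac m{g_0L^2}\Big)\to0 .
\]
The sequence $\bar\eta_j$ is stationary with variance at most $s_T^2$. By Lemma \ref{l:hilbert} and $L=(2+o(1))\log r_T$,
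\[
\kappa_T\le m\,\E H(\varepsilon)^2\le\frac{\pi^2ms_T^2}{L^2}+o(1)\to\kappa .\qquad\blacksquare
\]

\bigskip\noindent\textbf{$\bullet$ Proof of Theorem \ref{t:smooth}:}

By the previous proof, Assumption \ref{a:stat} holds along every sequence in $\mathcal H(\gamma)$. So $\risk_i(\hat\theta,\mathcal H(\gamma))\le B_i(\infty)$. The class contains $\mathcal P(0)$, so every estimator has risk at least $V_0$.

Suppose that $r_T/T^{1/(2+4\gamma)}\to\infty$. Take $g=2^lg_0$ with $l$ fixed. The contrast $C_g(\bar\eta)$ is an average of increments of $\eta$ over at most $2gn$ dates. By \eqref{eq:dec},
\[
\kappa_T\le m(2gn/T)^{2\gamma}+2Cm/g .
\]
The first term is $O(T/r_T^{2+4\gamma})=o(1)$, and the second is $O(2^{-l})$. Hence $\bar\kappa=0$, and Theorem \ref{t:oracle} gives the risk $V_0$.

Suppose instead that $r_T/T^{1/(2+4\gamma)}\to0$. We apply Lemma \ref{l:lan} with
\[
f(\omega)=\frac{|F(\omega)|}{\ell\,\omega\,(\omega\ell)^{\gamma}} .
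\]
By \eqref{eq:F}, uniformly in $\ell\le T$,
\[
\int_0^\infty(\omega\ell)^{\gamma}|F(\omega)|\frac{d\omega}\omega=O(1),\qquad
\int_0^\infty(\omega\ell)^{-\gamma}|F(\omega)|\frac{d\omega}\omega=O((T/\ell)^\gamma).
\]
Using also $1-\cos x\le2|x|^{2\gamma}$, we obtain
\[
J_T=O(\ell/m),\qquad\Var(\eta_t)=O\big(\ell^{-1}(T/\ell)^\gamma\big),\qquad
\E(\eta_t-\eta_0)^2\le C_1\frac{|t|^{2\gamma}}{\ell^{1+2\gamma}},
\]
for a constant $C_1$ free of $\ell$ and $T$. Choose $\ell=(C_1T^{2\gamma})^{1/(1+2\gamma)}$. Then the increment condition holds and $\Var(\eta_t)=O(T^{-\gamma/(1+2\gamma)})$, so these models lie in $\mathcal H(\gamma)$ for large $T$. Also $\ell/m=O(r_T^2T^{-1/(1+2\gamma)})\to0$. Hence $J=0$, and every estimator has risk at least $B_i(\infty)$. $\blacksquare$

\bigskip\noindent\textbf{$\bullet$ Proof of Theorem \ref{t:strong}:}

We treat $\theta_1$, the other case being symmetric, and write $B=B_1(\kappa_0)$.

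\textit{Part (i).} Regress $y_t$ on $(X_t,Z_t)$ over each entire sample, and take the difference of the coefficients on $X_t$. With $\eta=0$, this estimates $\Delta$ with asymptotic variance $\kappa_0$. Its error is driven by $v_te_t$, which is uncorrelated with $Z_tu_t$ and $Z_tv_t$, so it is asymptotically independent of the pilot. The proof of Lemma \ref{l:pilot} also covers $r_T=1$. Combining this difference with $\tilde\Delta$ by inverse-variance weights therefore attains $B$.

For the lower bound, use the submodel of Lemma \ref{l:lan} with $\eta=0$, $\chi=0$, and $h_*$ replaced by $\bar h$. The second term of \eqref{eq:shift} is now $\tau(h_i-\bar h)v_t^0/\sqrt T$, and it is no longer negligible. It adds
\begin{equation}\label{eq:extra}
\frac1{\sigma^2\sqrt T}\sum_{t=1}^T(h_i-\bar h)v_te_t
\end{equation}
to $D_T$. After minimizing over $p_1,p_2$, the information is $I=\bar h^2/V_0+\delta^2(1/V+1/\kappa_0)$. The maximum of $h_1^2/I$ is $B$, and it is attained with $\delta\ne0$.

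\textit{Part (ii).} We follow the argument of H\'ajek (1972). Normalize the maximizing direction so that $h_1=1$ and $I=1/B$. Let $U_T=\sqrt T(\check\theta_1-\theta_1^0)$, which is tight under $P_0$ because the risk is finite. Let $(U,D)$ be any subsequential limit of $(U_T,D_T)$.

By Le Cam's third lemma, $U$ defines a randomized estimator of $\tau$ based on the observation $BD\sim\mathcal N(\tau,B)$. Its mean squared error is at most $B$ for every $\tau$. Unless $U=BD$ almost surely, $(U+BD)/2$ would have strictly smaller mean squared error than $BD$. This would contradict the admissibility of a scalar normal observation as an estimator of its mean. Hence $U_T=BD_T+o_P(1)$ under $P_0$.

Now keep $\tau=0$ and add the drift
\[
\eta_t=KT^{-1/2}\cos(2\pi t/T+\Theta),
\]
where $\Theta$ is uniform on $[0,2\pi]$ and $K$ is fixed. This drift is stationary with mean zero and variance $K^2/(2T)$, so the model lies in $\mathcal P(s_T)$ for large $T$. Given $\Theta$, its log-likelihood ratio with respect to $P_0$ is
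\[
\sum_t\frac{\eta_tv_te_t}{\sigma^2}-\sum_t\frac{\eta_t^2v_t^2}{2\sigma^2},
\]
and it is contiguous to $P_0$. Only the part \eqref{eq:extra} of $D_T$ is asymptotically correlated with this ratio. By Le Cam's third lemma, given $\Theta$, $U_T\ind\mathcal N(K\,c(\Theta),B)$, where
\[
c(\Theta)=\frac{B\delta\Phi_v}{\sigma^2}\int_\lambda^1\cos(2\pi x+\Theta)\,dx .
\]
Since $0<\lambda<1$ and $\delta\neq0$, we have $\E c(\Theta)^2>0$. Average the truncated loss over $\Theta$ and let $C\to\infty$. This gives $\risk_1(\check\theta,\mathcal P(s_T))\ge B+K^2\E c(\Theta)^2$ for every $K$. $\blacksquare$

\end{document}
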